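# The total cost of auxiliary problems in inexact basic tensor methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Inexact Cubic Newton Method finds an $\epsilon$-solution in $O(\epsilon^{-1/2})$ iterations, and each of its auxiliary problems can be solved with $O(\epsilon^{-1/4})$ Hessian-vector products. The second bound is known to be optimal for a single problem. We study the cost of the whole sequence, for unconstrained convex problems with Lipschitz continuous gradient and Hessian and a bounded level set. If the dimension is large and derivatives are available only at the iterates, then every inner solver needs $\Omega(\epsilon^{-7/12})$ products in total, even if it is randomized and remembers all earlier computations. Conversely, if the regularization parameter is a sufficiently large multiple of the Lipschitz constant of the Hessian, then $O(\epsilon^{-7/12}\ln^2\frac1\epsilon)$ products suffice, with no relaxation of the accuracy of the steps. Thus the bound $O(\epsilon^{-3/4})$ can be improved, but not to the $O(\epsilon^{-1/2})$ of the Fast Gradient Method. The lower bound extends to every order $p\ge2$, where it gives $\Omega(\epsilon^{-\frac12-\frac1{6p}})$ gradients of the Taylor polynomials.

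**KEYWORDS** Tensor methods; cubic regularization; inexact steps; warm start; lower complexity bounds

**MATHEMATICS SUBJECT CLASSIFICATION** 90C25, 90C60

## 1. Introduction

**Motivation.** In high dimension, a tensor method spends most of its work on auxiliary problems. Nesterov [10] proved that the basic method of order $p$ retains its complexity $O(\epsilon^{-1/p})$ when these problems are solved with a residual $\delta$ of order $\epsilon^{(p+1)/p}$ in the function value. For the Cubic Newton Method [11], he also gave an inner solver with residual $O(k^{-6})$ after $k$ Hessian-vector products. Together, these results bound the total number of products by $O(\epsilon^{-3/4})$. The dynamic accuracies of [6], combined with the same solver, give the same order.

The rate $O(k^{-6})$ cannot be improved. This was proved in [5] for regularized smooth functions and in [13] for regularized quadratic functions; see also [2]. However, these lower bounds concern one auxiliary problem at a time. Consecutive problems are closely related, and a solver may exploit this by warm starts or by reusing Krylov subspaces. We ask how much can be saved in this way.

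Let $M$ bound the Hessian of the objective, let $R$ be the radius of the initial level set, and let $H$ be the regularization parameter. Throughout, we assume that $M\ge HR^{p-1}$, which can be ensured by increasing $M$. Define

$$
K=\Big(\frac{HR^{p+1}}{\epsilon}\Big)^{1/p},\qquad N=\Big(\frac{MR^2}{\epsilon}\Big)^{1/2}. \tag{1}
$$

Up to constant factors, these are the iteration bounds of the Basic Tensor Method and of the Fast Gradient Method. For $p=2$, the total cost given by [10] is $O(K^{1/2}N)$. We show that the correct overhead over the Fast Gradient Method is the sixth root of $K$.

In Section 2 we describe the oracle, which gives access to the Taylor polynomials at the current and all previous iterates. In Section 3 we prove that, for every $p\ge2$ and in sufficiently high dimension, every implementation needs $\Omega(K^{1/6}N)$ calls. The proof uses only a sufficient decrease condition, so it also covers the gradient-based stopping rule of [1].

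In Section 4 we construct an implementation for $p=2$ which replaces many solves by extrapolation. Every step still meets the constant tolerance of [10]. In Section 5 we prove that it needs $O(K^{1/6}N\ln^2N)$ calls, provided that $H$ is a sufficiently large multiple of the Lipschitz constant of the Hessian. Divided among $K$ iterations, this is $\delta^{-1/18}$ products per iteration up to logarithms, in place of $\delta^{-1/6}$.

To our knowledge, the best earlier bounds on this total cost were $O(K^{1/2}N)$ and the classical $\Omega(N)$. The subspace method of [14] attains the rate $O(k^{-2})$ with a bounded number of products per iteration, but it does not solve the auxiliary problems in the whole space. The trade-off established in [15] counts gradients and full Hessians, which are different resources.

Several of our tools are borrowed. The tridiagonal quadratic form in Section 3 is the standard one [9]. The replacement of adaptive queries by Gaussian vectors follows the idea of the block Krylov reduction in [4]. The exponent $\frac23$ in our count of hard auxiliary problems comes from the same balance as for ball optimization oracles [3]. The aggregated affine minorant in Section 4 is taken from bundle methods [8], and Lemma 4.1 is an application of Glaeser's inequality [7].

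**Notation and generalities.** We work in $\mathbb R^n$ with the Euclidean norm. For a differentiable convex function $f$, denote

$$
\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle,\qquad \beta_f(x,y)=f(y)-\ell_x(y)\ge0 .
$$

The Taylor polynomial of degree $p$ at $x$ is denoted by $f_x$. If $D^pf$ is Lipschitz continuous with constant $L$, then

$$
|f(y)-f_x(y)|\le\frac{L\|y-x\|^{p+1}}{(p+1)!},\qquad \|\nabla f(y)-\nabla f_x(y)\|\le\frac{L\|y-x\|^p}{p!}. \tag{2}
$$

We write $a\lesssim b$ for $a\le Cb$ with a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Each section specifies what the constants may depend on.

## 2. Implementations of basic tensor methods

Let $p\ge2$ and $x_0=0$. Denote by $\mathcal F_p(M,L,R)$ the class of convex functions on $\mathbb R^n$ such that $\nabla^2f\preceq MI$, the derivative $D^pf$ is Lipschitz continuous with constant $L>0$, and the level set $\{x:f(x)\le f(x_0)\}$ lies within distance $R$ of a minimizer $x^*$. A point $x$ is an *$\epsilon$-solution* if $f(x)-f(x^*)\le\epsilon$. We always assume that $K\ge p$. Note that $N\ge K$.

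For $H\ge L$, define the model and the decrease which it offers:

$$
\Omega_x(y)=f_x(y)+\frac{H}{(p+1)!}\|y-x\|^{p+1},\qquad \Delta(x)=f(x)-\min_y\Omega_x(y).
$$

**Definition 2.1:** The *residual* of a step from $x$ to $y$ is $\Omega_x(y)-\min\Omega_x$. A step with residual at most $\delta$ is called a *$\delta$-step*.

The method of [10] takes $H\ge pL$ and makes $\delta$-steps with

$$
\delta\le\delta_*\stackrel{\rm def}{=}\frac{p}{2(p+1)}\cdot\frac{\epsilon^{(p+1)/p}}{C_*^{1/p}},\qquad C_*=\frac{(L+H)R^{p+1}}{p!}.
$$

For the lower bound, we need only the following *sufficient decrease condition*, with some $\theta\in(0,1]$:

$$
f(x)-f(y)\ge\theta\Big(\Delta(x)+\frac{H}{(p+1)!}\|y-x\|^{p+1}\Big). \tag{3}
$$

The next statement is essentially contained in the proof of Theorem 2.1 in [10].

**Lemma 2.1:** *Let $H\ge2L$ and $f(x^*)+\epsilon\le f(x)\le f(x_0)$. Then every $\delta_*$-step from $x$ satisfies (3) with $\theta=\frac12$.*

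**Proof:** Put $\alpha=(\epsilon/C_*)^{1/p}\le1$. By (2) and convexity,

$$
\Omega_x(x+\alpha(x^*-x))\le f(x)-\alpha\epsilon+\frac{C_*\alpha^{p+1}}{p+1}=f(x)-2\delta_* .
$$

Hence $\delta_*\le\frac12\Delta(x)$, and $\Omega_x(y)\le f(x)-\frac12\Delta(x)$. By (2), we also have $f(y)\le\Omega_x(y)-\frac{H-L}{(p+1)!}\|y-x\|^{p+1}$. ■

**Definition 2.2:** An *implementation* is an algorithm, possibly randomized, which generates iterates $x_1,x_2,\dots$ using the following oracle. In one *call*, it chooses an existing iterate $x_j$ and any point $y$, and receives

$$
f(y),\qquad f_{x_j}(y),\qquad \nabla f_{x_j}(y).
$$

Each new iterate $x_k$ is declared by the call $(x_k,x_k)$. The *cost* is the number of calls. Memory and all other computations are free.

For $p=2$, a call provides a function value and either the gradient at an iterate or one product with the Hessian at an iterate.

The method of [10] begins with a preliminary step of lower accuracy. Our lower bound allows any first step with $f(x_1)\le f(x_0)$, and our upper bound uses $\delta_*$-steps from the beginning. So both apply to that method.

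## 3. Lower complexity bound

In this section, constants may depend on $p$, $\theta$ and $H/L$.

The hard function has a long slope, along which the method has to travel a distance of order $K$ by steps of length about one. On the way it meets $q$ walls. Each wall is inclined to the direction of motion at an angle of order $q^{-1/2}$, so that all of them together leave a descent direction. A wall is invisible until it is touched, and it can be ignored for about $\sqrt q$ further steps. After that, the method has to move away from it, which requires solving an ill-conditioned linear system. There is room for $q\asymp K^{2/3}$ such walls.

Let $P$ be a large constant, to be fixed later. Let $q$ be the largest integer for which

$$
D\stackrel{\rm def}{=}Pq^{3/2}\le(p!\,16^{p+1})^{-1/p}K .
$$

We assume that $K$ is large, so that $q$ is large and $D\asymp K$. Rescaling the variables and the function does not change $K$, $N$ or $H/L$. Hence we may assume that $H=p!$ and $R=16D$. By (1),

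$$
\epsilon\le D,\qquad M\asymp N^2/K,\qquad s\stackrel{\rm def}{=}\big\lfloor\sqrt{M/12}\big\rfloor\asymp N/\sqrt K . \tag{4}
$$

The variable is $x=(t,X)$, where $t\in\mathbb R$ and $X$ is a matrix with $d>q$ columns $X_i=(z_i,u_i)\in\mathbb R\times\mathbb R^s$. Define

$$
Q(u)=(u^{(1)})^2+\sum_{j=1}^{s-1}(u^{(j+1)}-u^{(j)})^2,\qquad a=(1,s^{-1/2},\dots,s^{-1/2})\in\mathbb R^{s+1}.
$$

By the Cauchy–Schwarz inequality, $(u^{(j)})^2\le sQ(u)$ for every $j$.

Fix an infinitely differentiable function $\omega$ which vanishes on $(-\infty,0]$ and whose second derivative is nondecreasing and equal to a constant $c_1\in(0,1]$ on $[1,\infty)$. Multiplying it by a small factor, we ensure that $3^{(p+1)/2}|\omega^{(p+1)}|\le L$. With $t_i=(i-1)P\sqrt q$, put

$$
f(x)=-t+\frac{\|x\|^2}{16D}+s^2\sum_{i=1}^dQ(u_i)+\sum_{i=1}^q\omega\Big(\frac{t-t_i}{\sqrt q}-\langle a,X_i\rangle-1\Big). \tag{5}
$$

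The terms of the last sum are the *walls*.

The linear map $x\mapsto(t/\sqrt q-\langle a,X_i\rangle)_{i\le q}$ has norm $\sqrt3$. Therefore $D^pf$ is Lipschitz continuous with constant $L$, and $\nabla^2f\preceq(1+8s^2+3)I\preceq MI$. Further, $f(0)=0$ and $f(x)\ge-t+\|x\|^2/(16D)$. So the level set lies in a ball of diameter $16D$, and $f(x^*)\ge-4D$. Thus $f\in\mathcal F_p(M,L,R)$.

At the point with $t=4D$, $z_1=\dots=z_q=4D/\sqrt q$ and all other coordinates zero, $f$ equals $-2D$. Consequently,

$$
\text{every $\epsilon$-solution has }t\ge D. \tag{6}
$$

The first lemma says that the model offers a large decrease until the method has separated $z_i$ from the last coordinate of $u_i$.

**Lemma 3.1:** *For every $\Lambda>0$ there is $P$, depending only on $\Lambda$ and $c_1$, such that the conditions*

$$
f(x)\le0,\qquad t\ge t_i+\tfrac14P\sqrt q,\qquad |z_i-\sqrt s\,u_i^{(s)}|\le1
$$

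*for some $i\le q$ imply $\Delta(x)>\Lambda$.*

**Proof:** Let $\|y-x\|\le1$. Then $\Omega_x(y)\le f(y)+1$, and the second term in (5) differs at $x$ and $y$ by at most $3$. So it suffices to decrease the remaining terms by more than $\Lambda+4$ with a displacement of length at most one.

Put $E=s\,Q(u_i)^{1/2}$. Then $\|u_i\|\le E$ and $\sqrt s\,|u_i^{(s)}|\le E$.

If $E\ge\Lambda+5$, multiply $u_i$ by $1-\frac1{2E}$ and adjust $z_i$ so that $\langle a,X_i\rangle$ is unchanged. The displacement has length at most $1/\sqrt2$, and $s^2Q(u_i)$ decreases by $E-\frac14$.

If $E<\Lambda+5$, then $\langle a,X_i\rangle\le2E+1$, so the argument of the $i$th wall is at least $\frac P4-2\Lambda-12$. Increasing $z_i$ by one decreases this wall by at least $c_1(\frac P4-2\Lambda-14)$. This exceeds $\Lambda+4$ for large $P$. ■

Now apply an implementation to $f(U\,\cdot)$, where $U$ is a uniformly distributed orthogonal matrix. We write all points in the coordinates of (5). At each moment, let $j_i$ be the number of calls made since the first iterate with $t>t_i$ appeared, including the call which declared it. Before that iterate, $j_i=0$.

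**Lemma 3.2:** *Let $T=\lfloor qs/2\rfloor$ and $d\ge2^{12}qT(s+1)^2D^2$. With probability at least $\frac34$, the following holds during the first $T$ calls, as long as the iterates stay in the level set. Every new iterate satisfies, for all $i\le q$,*

$$
|\langle a,X_i\rangle|\le1\ \text{ if } j_i=0,\qquad |z_i-\sqrt s\,u_i^{(s)}|\le1\ \text{ if } j_i\le s, \tag{7}
$$

*where $j_i$ is counted before this iterate is declared.*

**Proof:** Fix the random choices of the implementation. We sample $U$ gradually, keeping it defined on the span of the vectors exchanged so far. Conditionally on this restriction and on all answers, $U$ is a uniformly distributed isometry between the two orthogonal complements.

If a query has a new orthogonal component, the image of this component has a uniformly distributed direction. We generate it by projecting a fresh standard Gaussian vector onto the complement. The scalar answers are then determined. The preimage of the new component of the vector answer is sampled independently. Thus, in the coordinates of (5), every query lies in the span of the previous vector answers and of $T$ independent Gaussian vectors.

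Let $Z\subset\mathbb R^d$ be spanned by the rows of the matrix parts of these Gaussian vectors. Its distribution is rotation invariant, and $\dim Z\le(s+1)T$. So the squared norms of the projections of the first $q$ coordinate vectors onto $Z$ have expected sum at most $q(s+1)T/d$. By Markov's inequality, with probability at least $\frac34$ this sum is at most $\mu^2$, where $\mu=(32D\sqrt{s+1})^{-1}$. We work on this event. On it, the first $q$ coordinates of any $v\in Z$ have norm at most $\mu\|v\|$.

Let $e_1,\dots,e_s\in\mathbb R^{s+1}$ be the coordinate vectors of the $u$-part. Put $W_0=\{0\}$, and for $j\ge1$ let $W_j$ be spanned by $a$ and by all $e_l$ with $l<j$. The Hessian of $Q$, extended by zero to the coordinate $z$, is tridiagonal and maps $a$ to a multiple of $e_1$. So it maps $W_j$ into $W_{j+1}$.

Let $V$ be the subspace of points $(t,Y+Y')$ such that the rows of $Y$ lie in $Z$, $Y_i'\in W_{j_i}$ for $i\le q$, and $Y'_i=0$ for $i>q$. Suppose that $x\in V$ and $\|x\|\le16D$. The columns of $Y$ with $i>q$ are columns of $X$. Hence

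$$
\|Y_i\|\le2\mu\|x\|\le(s+1)^{-1/2},\qquad i\le q .
$$

The functional $z-\sqrt s\,u^{(s)}$ has norm $\sqrt{s+1}$ and vanishes on $W_s$. Also, $\|a\|=\sqrt2$. So $x$ satisfies (7).

It remains to prove by induction that all queries and answers lie in the current subspace $V$. If this holds for the previous answers, then the next query $y$ lies in $V$. Suppose that $j_i$ remains zero after this call. Then, by (7), the argument of the $i$th wall is nonpositive at all existing iterates, and this wall does not enter their Taylor polynomials.

Hence the answer is a linear combination of the $t$-direction, the vector $y$, the result of applying the Hessian of $Q$ to every column of $y$, and the normals of the walls with $j_i\ge1$. All these vectors belong to the updated subspace $V$. ■

**Theorem 3.1:** *Let $p\ge2$, $\theta\in(0,1]$, $H\ge L$ and $M\ge HR^{p-1}$. There are $c>0$ and $K_0$, depending only on $p$, $\theta$ and $H/L$, such that for $K\ge K_0$ there is a function $f\in\mathcal F_p(M,L,R)$, in dimension polynomial in $N$, with the following property.*

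*Apply any implementation to a uniformly random rotation of $f$. Call the run successful if $f(x_1)\le f(x_0)$, all later steps satisfy (3), and an $\epsilon$-solution is reached within*

$$
c\,K^{1/6}N
$$

*calls. Then the probability of success is at most $\frac14$.*

**Proof:** Put $r=(32(p+1)/\theta)^{1/p}$ and $\Lambda=32r/\theta$, and take $P\ge4r$ as in Lemma 3.1. Assume that the event of Lemma 3.2 occurs, and that a run with the stated decrease properties reaches an $\epsilon$-solution within $T$ calls. We derive a contradiction.

Call a step with $k\ge1$ *mild* if $f(x_k)-f(x_{k+1})\le32\|x_{k+1}-x_k\|$. By (3), a mild step satisfies

$$
\|x_{k+1}-x_k\|\le r,\qquad \Delta(x_k)\le\Lambda . \tag{8}
$$

Since $f(x^*)\ge-4D$, the other steps with $k\ge1$ have total length at most $D/8$.

At $x_1$, inequality (7) gives $0\ge f(x_1)\ge-16D+\omega(t/\sqrt q-2)$. As $\omega$ grows quadratically, this implies $t\lesssim\sqrt{qD}$. For large $q$, we get $t\le D/8$.

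By (6), every level $\tau\in(0,D)$ is crossed by the coordinate $t$. The levels whose first crossing is not made by a mild step have measure at most $D/4$. The $q$ intervals $(t_i+\frac12P\sqrt q,\ t_{i+1})$ have equal lengths, with sum $D/2$. So at least $q/2$ of them contain a level first crossed by a mild step.

Take such an index $i$, and let $x_k$ be the origin of this step. By (8), at $x_k$ we have $t\ge t_i+\frac14P\sqrt q$ and $\Delta(x_k)\le\Lambda$. By Lemmas 3.1 and 3.2, we had $j_i>s$ before $x_k$ was declared.

During all these $j_i$ calls, the largest value of $t$ among the iterates belonged to $(t_i,t_{i+1})$. So the sets of calls corresponding to different $i$ are disjoint, and their total size exceeds $qs/2\ge T$. This is a contradiction.

Finally, by (4), $T\asymp K^{2/3}\cdot N/\sqrt K=K^{1/6}N$. ■

By Lemma 2.1, the theorem applies to every implementation of the method of [10]. It also applies to the gradient-based rule of [1].

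**Remark 3.1:** Let $H\ge2L$. Suppose that a step $h=y-x$ satisfies $\Omega_x(y)\le f(x)$ and $\|\nabla\Omega_x(y)\|\lesssim H\|h\|^p$. By (2), we have $f(x)-f(y)\gtrsim H\|h\|^{p+1}$ and $\|\nabla f(y)\|\lesssim H\|h\|^p$. Moreover, for every $y'$,

$$
\Omega_x(y')\ge\ell_y(y')+\frac{H\|y'-x\|^{p+1}}{2(p+1)!}\ge f(y)-O(H\|h\|^{p+1}).
$$

Hence $\Delta(x)\lesssim f(x)-f(y)$, and (3) holds with a constant $\theta$ depending on the constant in the rule.

## 4. Inexact Newton method with extrapolation

From now on, $p=2$. We scale $f$ so that $H=2$, and we assume that $L\le2\nu$, where $\nu$ is a sufficiently small absolute constant. In this section, all hidden constants are absolute and *independent of $\nu$*. Put

$$
\sigma=\epsilon/R,\qquad \gamma=\nu\sigma^{3/2},\qquad \eta=\nu\sigma .
$$

Since $\delta_*\ge\frac14\sigma^{3/2}$, a step with residual $O(\gamma)$ is a $\delta_*$-step.

The regularizer is now $\rho(h)=\frac13\|h\|^3$. Its conjugate is $\rho_*(g)=\frac23\|g\|^{3/2}$, and we write $\beta_*$ for $\beta_{\rho_*}$. The maps $\nabla\rho$ and $\nabla\rho_*$ are mutually inverse. The eigenvalues of $\nabla^2\rho(h)$ lie between $\|h\|$ and $2\|h\|$, and those of $\nabla^2\rho_*(g)$ lie between $\frac12\|g\|^{-1/2}$ and $\|g\|^{-1/2}$. Therefore

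$$
\beta_\rho(h,h+v)\asymp(\|h\|+\|v\|)\|v\|^2,\qquad \beta_*(g,w)\gtrsim\frac{\|g-w\|^2}{\max\{\|g\|,\|w\|\}^{1/2}} . \tag{9}
$$

We use the local norm $\|v\|_x^2=\langle\nabla^2f(x)v,v\rangle+\|v\|^2$ and its dual norm $\|\cdot\|_{x,*}$. Since $f_x$ is a convex quadratic function, (9) gives

$$
\Omega_x(y)-\min\Omega_x\lesssim
\begin{cases}\|\nabla\Omega_x(y)\|^{3/2}&\text{always},\\ \|\nabla\Omega_x(y)\|_{x,*}^2&\text{if }\|y-x\|\ge\frac12 .\end{cases} \tag{10}
$$

At early iterations, the Taylor error allowed by (2) is much larger than the tolerance. For convex functions, we can use a better bound.

**Lemma 4.1:** *For all $x$ and $y$,*

$$
\|\nabla f(y)-\nabla f_x(y)\|^2\le4L\|y-x\|\,\beta_f(x,y). \tag{11}
$$

**Proof:** Let $h=y-x$ and $\psi(u)=\beta_f(x+u,y+u)\ge0$. The gradient

$$
\nabla\psi(u)=\int_0^1\big[\nabla^2f(x+u+\tau h)-\nabla^2f(x+u)\big]h\,d\tau
$$

is Lipschitz continuous with constant $2L\|h\|$. One gradient step from the origin gives $0\le\psi(0)-\|\nabla\psi(0)\|^2/(4L\|h\|)$. This is (11). ■

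Our only expensive operation is the solution of an auxiliary problem with a shifted regularizer. Denote by $\mathcal S(x,c)$ a point $y$ such that

$$
\|\nabla f_x(y)+\nabla\rho(y-c)\|\le\eta, \tag{12}
$$

computed as in Lemma A.2. Iterates obtained in this way are called *anchors*.

The method keeps an affine minorant $\ell$ of $f$, whose slope $w$ is a slowly changing average of past gradients. This slope predicts a straight trajectory $c(t)$. Between anchors, the method moves by extrapolation and checks one scalar inequality. The absolute constant $A\ge1$ in this test is specified in Lemma 4.3.

> **Stage**, starting from an iterate $z$ (initially $z=x_0$).
>
> Set $G=\|\nabla f(z)\|$, $m=\lceil(R\gamma/G^2)^{1/3}\rceil$ and $\ell=\ell_z$. Run epochs one after another. As soon as an anchor $y$ has $\|\nabla f(y)\|\le G/2$, abandon the epoch and start a new stage from $y$.
>
> **Epoch**, starting from an iterate $z$.
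>
> Set $w=\nabla\ell$, $c(t)=z-t\nabla\rho_*(w)$, $x=z$ and $t=0$.
>
> 1. Increase $t$ by one. Take the anchor $y=\mathcal S(x,c(t-1))$ as the next iterate. With $g=\nabla f(y)$, compute
> $$\Gamma=\beta_f(y,z)+\beta_*(g,w)+\|g\|^{1/2}\|y-c(t)\|^2 .$$
> 2. If $\Gamma>\gamma$ or $t=m$, replace $\ell$ by $(1-\alpha)\ell+\alpha\ell_y$, where $\alpha=t/(6m^2)$, and start the next epoch from $y$.
> 3. Otherwise, set $\tau=t$, $x=y$, $h=(y-z)/\tau$ and $\varphi=f-\ell_y$. While
> $$t+1<\min\{2\tau,m\}\quad\text{and}\quad\varphi(x)+\langle\nabla\varphi(x),h\rangle\le A\gamma, \tag{13}$$
> take $x:=x+h$ as the next iterate and increase $t$ by one. Then go to Step 1.

Step 3 uses no Hessian-vector products. We call $t$ the *index* of an iterate within its epoch, and we call an anchor *calm* if $\Gamma\le\gamma$. For an anchor $y$ with index $t$, we write

$$
b=g-w,\qquad u=y-c(t),\qquad B=\beta_f(y,z).
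$$

We analyse the method up to its first $\epsilon$-solution. By induction, we may assume that all previous steps were $\delta_*$-steps; Lemmas 4.2 and 4.4 supply the induction step. By Lemma 2.1, the iterates stay in the level set. So, by convexity, $\|\nabla f\|\ge\sigma$ at every iterate which is not an $\epsilon$-solution.

The number of epochs will be controlled by the potential

$$
\Pi=f(z)-\ell(z)+6m^2\rho_*(w)+\sqrt\nu\,\rho_*(\nabla f(z))\ge0 .
$$

Let $\Pi_+$ be its value after an epoch which ends in Step 2. We have

$$
\begin{aligned}
f(y)-\ell(y)&=f(z)-\ell(z)-B+\langle b,u\rangle-t\langle b,\nabla\rho_*(w)\rangle,\\
6m^2\rho_*(w+\alpha b)&=6m^2\rho_*(w)+t\langle b,\nabla\rho_*(w)\rangle+6m^2\beta_*(w,w+\alpha b).
\end{aligned}
$$

The update of $\ell$ multiplies the nonnegative number $f(y)-\ell(y)$ by $1-\alpha$. Hence

$$
\Pi-\Pi_+\ge B-\langle b,u\rangle-6m^2\beta_*(w,w+\alpha b)+\sqrt\nu\,\big[\rho_*(\nabla f(z))-\rho_*(g)\big]. \tag{14}
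$$

We begin with the first anchor of an epoch, which is an ordinary Newton step.

**Lemma 4.2:** *The step to the first anchor $y$ has residual $O(\gamma)$. If $y$ is not an $\epsilon$-solution, then*

$$
\rho_*(g)\le\rho_*(\nabla f(z))+O(\nu\gamma). \tag{15}
$$

*If, in addition, the epoch ends at $y$ in Step 2, then $\Pi-\Pi_+\ge c\,\Gamma-O(\nu\gamma)$ with an absolute constant $c>0$.*

**Proof:** Since $c(0)=z$, the residual is $O(\eta^{3/2})$ by (10) and (12).

Put $h=y-z$, $e=g+\nabla\rho(h)$ and $F=\beta_f(z,y)$. By (2) and (12), $\|e\|\le\nu\|h\|^2+\nu\|g\|$. Hence $\|h\|^2\asymp\|g\|$ and $\|e\|\lesssim\nu\|g\|$. By (11) and (12),

$$
E\stackrel{\rm def}{=}\|e\|^2/\|g\|^{1/2}\lesssim\nu(F+\gamma). \tag{16}
$$

The vector $\xi=-h-\nabla\rho_*(g)=\nabla\rho_*(g-e)-\nabla\rho_*(g)$ has norm $O(\|e\|/\|g\|^{1/2})$. By the Fenchel inequality and (9), for every $w'$ we have

$$
\langle w'-g,\xi\rangle\le\tfrac12\beta_*(g,w')+\tfrac12\beta_\rho\big(\nabla\rho_*(g),\nabla\rho_*(g)+2\xi\big)\le\tfrac12\beta_*(g,w')+O(E). \tag{17}
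$$

Take $w'=\nabla f(z)$. Since $\langle h,g-w'\rangle=B+F$, we get

$$
\rho_*(w')-\rho_*(g)=\beta_*(g,w')+\langle h,g-w'\rangle-\langle w'-g,\xi\rangle\ge F-O(E).
$$

Together with (16), this proves (15).

Next, $u=\nabla\rho_*(w)-\nabla\rho_*(g)-\xi$. Using (17) with $w'=w$, we obtain

$$
-\langle b,u\rangle\ge\beta_*(w,g)+\tfrac12\beta_*(g,w)-O(E).
$$

For $t=1$, convexity gives $6m^2\beta_*(w,w+\alpha b)\le\beta_*(w,g)$. Thus, by (14),

$$
\Pi-\Pi_+\ge B+\tfrac12\beta_*(g,w)+\sqrt\nu F-O(E).
$$

Finally, $\beta_*(g,w)=\beta_\rho(\nabla\rho_*(w),\nabla\rho_*(g))$. So (9) and the formula for $u$ give $\Gamma\lesssim B+\beta_*(g,w)+E$. The last claim now follows from (16), because $\sqrt\nu F$ absorbs $O(\nu F)$. ■

Suppose now that the epoch continues after its first anchor. Then $\beta_*(g,w)\le\gamma\le\nu\|g\|^{3/2}$, so $\|w\|\asymp\|g\|\ge\sigma$ by (9).

Divide all lengths by $\|w\|^{1/2}$ and all function values by $\|w\|^{3/2}$. This preserves $H$, $L$ and the form of the epoch, provided that $\sigma$, $\gamma$ and $\eta$ are rescaled accordingly. So, for the rest of this section, we may assume that

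$$
\|w\|=1,\qquad c(t)=z-tw,\qquad \gamma\lesssim\nu,\qquad \eta^2\lesssim\nu\gamma .
$$

Every anchor with $\|b\|\le\frac12$ then has $\Gamma\asymp B+\|b\|^2+\|u\|^2$. Every calm anchor has $B+\|b\|^2+\|u\|^2\lesssim\gamma$.

Let $\bar y$ be a calm anchor, with index $\tau$ and vectors $\bar b$, $\bar u$. As in Step 3, put $\varphi=f-\ell_{\bar y}$ and $h=(\bar y-z)/\tau$. The extrapolated iterates lie on the ray

$$
X(s)=z+sh=c(s)+\frac s\tau\,\bar u .
$$

The function $\varphi(X(s))$ is convex and nonnegative. It is at most $\gamma$ at $s=0$, and it vanishes at $s=\tau$.

For a later anchor $y$ of the same epoch, with index $t$, put

$$
\psi=f-\ell_y,\qquad Y(s)=z+\frac st(y-z),\qquad \zeta=\frac{\bar u}\tau-\frac ut .
$$

Then $X(s)=Y(s)+s\zeta$, and $\psi(Y(s))\le B$ for $0\le s\le t$.

**Lemma 4.3:** *Let $\|b\|,\|u\|\le\frac12$. For $\tau\le s\le\min\{2\tau,t\}$,*

$$
\|s\zeta\|_{X(s)}^2\lesssim\varphi(X(s))+\gamma+\Gamma . \tag{18}
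$$

*If $y$ is also calm, then, with an absolute constant $A\ge1$,*

$$
\varphi(X(\tau+j))\le A\gamma\qquad\text{for }\ 0\le j\le\tfrac12\min\{\tau,t-\tau\}. \tag{19}
$$

**Proof:** The function $\chi=\psi-\varphi$ is affine, with gradient $\bar b-b$. Both $\|\bar b-b\|^2$ and $\|s\zeta\|^2$ are $O(\gamma+\Gamma)$. Since $\chi(Y(s))\le\psi(Y(s))\le\Gamma$, we get

$$
\psi(X(s))=\varphi(X(s))+\chi(Y(s))+\langle\bar b-b,s\zeta\rangle\lesssim\varphi(X(s))+\gamma+\Gamma .
$$

Inequality (A2), applied to $\psi$ at $X(s)$ and $Y(s)$, proves (18).

Let $y$ be calm. We have $\chi(z)\le\gamma$. Also, $\chi(\bar y)\ge0$, whence $\chi(Y(\tau))\ge-O(\gamma)$. As $\chi$ is affine, $\chi(Y(s))\ge-O(\gamma)$ for $\tau\le s\le2\tau$. Therefore $\varphi(Y(\tau+2j))\lesssim\gamma$.

By (18) with $s=\tau$ and by (A1), we also have $\varphi(\bar y+(\tau+2j)\zeta)\lesssim\gamma$. The point $X(\tau+j)$ is the midpoint of these two points, so (19) follows by convexity. ■

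This proof does not use the test (13), so it defines $A$ without circularity. From here on, hidden constants may depend on $A$.

**Lemma 4.4:** *Every step of an epoch after the first one has length $1+O(\sqrt\nu)$ and residual $O(\gamma)$. For every anchor with index $t\ge2$, we have $\|b\|,\|u\|\lesssim\sqrt\nu$, and the vector $e=g+\nabla\rho(y-c(t-1))$ satisfies*

$$
\|e\|^2\lesssim\nu(\gamma+\Gamma). \tag{20}
$$

**Proof:** Consider the step to index $t\ge2$. Let $\bar y$ be the last anchor before it. Then $\tau<t\le2\tau$, and the step starts at $x=X(t-1)$. Put

$$
S=\varphi(x)+\langle\nabla\varphi(x),h\rangle .
$$

Both terms are nonnegative. By convexity, $\varphi(x-h)\le S+\gamma$, so $\beta_f(x,x-h)\le2S+\gamma$. By (11),

$$
\nabla^2f(x)h=\nabla\varphi(x)-\nabla\varphi(x-h)+O(\sqrt{S+\gamma}).
$$

Since $\nabla f(\bar y)+\nabla\rho(h)=O(\sqrt\gamma)$, it follows that

$$
\nabla\Omega_x(x+h)=2\nabla\varphi(x)-\nabla\varphi(x-h)+O(\sqrt{S+\gamma}).
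$$

Thus, by (A3),

$$
\|\nabla\Omega_x(x+h)\|_{x,*}^2\lesssim S+\gamma\qquad\text{if }S+\gamma\le1 . \tag{21}
$$

For a step made by extrapolation, $S\le A\gamma$, and the claim follows from (10).

Suppose that the step leads to an anchor $y$. Put $s=\max\{\tau,t-2\}$. Then $\varphi(X(s))\le A\gamma$, since either $X(s)=\bar y$ or the test (13) was passed there. So $\varphi(X(\cdot))$ is $O(\nu)$ on $[s-1,s]$. On $[s-1,s+2]$, it differs from a quadratic polynomial by $O(\nu)$. Hence it is $O(\nu)$ on this larger interval, and $S\le\varphi(X(t))\lesssim\nu$.

Let $\Phi=f_x+\rho(\cdot-c(t-1))$. Since $\|x-c(t-1)\|\lesssim\sqrt\gamma$, inequality (21) gives $\|\nabla\Phi(X(t))\|_{x,*}\lesssim\sqrt\nu$. By (9),

$$
\langle\nabla\Phi(X(t))-\nabla\Phi(y),X(t)-y\rangle\gtrsim\|X(t)-y\|_x^2 .
$$

In view of (12), we get $\|y-X(t)\|\lesssim\sqrt\nu$. Hence $\|u\|\lesssim\sqrt\nu$ and $\|y-x\|=1+O(\sqrt\nu)$. Moreover,

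$$
\nabla\Omega_x(y)=\nabla\Phi(y)+O(\sqrt\gamma)=O(\sqrt\gamma),
$$

so the residual is $O(\gamma)$ by (10). By (2) and (12), $\|e\|\lesssim\nu$. Since $g=\nabla\rho(w-u)+e$, we obtain $\|b\|\lesssim\sqrt\nu$.

It remains to prove (20). We have $2x-y=Y(t-2)+2(t-1)\zeta$ and $t-1\le2s$. So (18) and (A1) give $\psi(2x-y)\lesssim\gamma+\Gamma$. By convexity,

$$
\beta_f(x,y)=-\psi(x)+\langle\nabla\psi(x),x-y\rangle\le\psi(2x-y)\lesssim\gamma+\Gamma .
$$

Now (20) follows from (11) and (12). ■

**Lemma 4.5:** *If an epoch ends in Step 2 at a point which is not an $\epsilon$-solution, then, with an absolute constant $c>0$,*

$$
\Pi-\Pi_+\ge c\,\big(\Gamma-\tfrac12\gamma\big). \tag{22}
$$

**Proof:** For $t=1$, this follows from Lemma 4.2. Let $t\ge2$. By Lemma 4.4, the points $g$ and $g-e$ lie in a small ball around $w$, on which $\frac13I\preceq\nabla^2\rho_*\preceq2I$. Since $u=\nabla\rho_*(w)-\nabla\rho_*(g-e)$, we have

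$$
-\langle b,u\rangle\ge\tfrac13\|b\|^2-O(\|b\|\|e\|),\qquad \Gamma\lesssim B+\|b\|^2+\|e\|^2 .
$$

Also, $6m^2\beta_*(w,w+\alpha b)\le6m^2\alpha^2\|b\|^2\le\frac16\|b\|^2$, because $t\le m$.

Let $y_1$ be the first anchor of the epoch, with vectors $g_1$, $b_1$, $u_1$. It is calm. Monotonicity of $\nabla f$ gives

$$
0\le\langle g-g_1,y-y_1\rangle=-(t-1)\langle b-b_1,w\rangle+\langle b-b_1,u-u_1\rangle .
$$

Consequently,

$$
\rho_*(g)-\rho_*(g_1)\le\langle w,b-b_1\rangle+\|b\|^2\lesssim\gamma+\Gamma .
$$

Substitute these bounds, together with (15) for $g_1$ and (20), into (14). We get $\Pi-\Pi_+\ge c'\,\Gamma-O(\sqrt\nu)(\gamma+\Gamma)$ with an absolute constant $c'>0$. For small $\nu$, this implies (22). ■

## 5. Total complexity of the second-order method

We now fix $\nu$ so that all statements of Section 4 hold. Hidden constants may depend on this absolute constant.

**Lemma 5.1:** *A stage with parameter $G$ contains $O(1+K(G/\sigma)^{-1/2})$ steps and $O(K^{2/3}(G/\sigma)^{1/6}\ln K)$ anchors.*

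**Proof:** All anchors of the stage, except possibly the last one, have $\|g\|>G/2$. By the proof of Lemma 4.2 and by Lemma 4.4, every step except possibly the last has length at least of order $\sqrt G$. By Lemma 2.1, each such step decreases $f$ by an amount at least of order $G^{3/2}$. At the beginning of the stage, $f-f(x^*)\le GR$. So the number of steps is

$$
k_G\lesssim1+R/\sqrt G .
$$

Since $K\asymp R/\sqrt\sigma$, this is the first claim.

At most $k_G/m$ epochs have length $m$. By (22), each of them increases $\Pi$ by at most $c\gamma/2$, and every other completed epoch decreases it by at least $c\gamma/2$. Initially, $\Pi\lesssim m^2G^{3/2}$. So the number of epochs is

$$
O\Big(1+\frac{m^2G^{3/2}}\gamma+\frac{R}{m\sqrt G}\Big).
$$

If $R\gamma\ge G^2$, then by the choice of $m$ both fractions are of order

$$
R^{2/3}G^{1/6}\gamma^{-1/3}\asymp K^{2/3}(G/\sigma)^{1/6}.
$$

If $R\gamma<G^2$, this quantity already bounds $R/\sqrt G$, and hence the number of steps.

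Finally, let $t$ be the index of the last calm anchor of an epoch, and let $\tau<t$ be the index of an earlier anchor. The tested quantity $\varphi(x)+\langle\nabla\varphi(x),h\rangle$ is at most $\varphi(x+h)$. So, by (19), the next anchor has index greater than $\tau+\frac12\min\{\tau,t-\tau\}$.

Thus each new anchor either multiplies $\tau$ by at least $\frac32$ or at least halves $t-\tau$. An epoch therefore contains $O(\ln 2m)$ anchors. As $G\ge\sigma$, we have $m\lesssim K^{1/3}$. ■

**Theorem 5.1:** *There is an absolute constant $C_0$ such that the following holds. Let $f\in\mathcal F_2(M,L,R)$, $H\ge C_0L$, $M\ge HR$ and $K\ge2$. Then all steps of the method of Section 4, up to its first $\epsilon$-solution, are $\delta_*$-steps. This solution is reached within*

$$
O\big(K^{1/6}N\ln^2N\big)
$$

*calls.*

**Proof:** Take $C_0=1/\nu$. The first statement follows from Lemmas 4.2 and 4.4.

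Consider an anchor $y=\mathcal S(x,c)$, and let $\lambda$ be as in Lemma A.2. Then $\lambda\asymp\|y-c\|+\sqrt\eta$ and $\|y-c\|\asymp\|y-x\|\le2R$. By (2) and (12), $\|\nabla f(y)\|\lesssim\lambda^2$. Hence

$$
\max\{\|\nabla f(y)\|,\sigma\}^{1/2}\lesssim\lambda\lesssim R .
$$

Note that $M/\sqrt\sigma\asymp N^2/K$ and $\sigma\le G\le MR\le M^2$. So, by Lemma A.2, an anchor with $\|\nabla f(y)\|>G/2$ costs

$$
O\big(NK^{-1/2}(G/\sigma)^{-1/4}\ln N\big)
$$

calls. By Lemma 5.1, all such anchors of one stage cost

$$
O\big(K^{1/6}N(G/\sigma)^{-1/12}\ln^2N\big).
$$

The parameter $G$ is at least halved from stage to stage. Therefore these costs sum to $O(K^{1/6}N\ln^2N)$.

Since $G/\sigma\le N^2$, there are $O(\ln N)$ stages. The last anchor of each costs $O(NK^{-1/2}\ln N)$ calls. Declaring all iterates takes another $O(K+\ln N)$ calls. Both contributions are within the stated bound. ■

**Corollary 5.1:** *Fix $L$, $R$, $H\ge C_0L$ and $M\ge HR$, and let the dimension be unrestricted. As $\epsilon\to0$, the least worst-case cost of implementing the Inexact Cubic Newton Method with tolerance $\delta_*$ on $\mathcal F_2(M,L,R)$ is*

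$$
\Omega\big(\epsilon^{-7/12}\big)\qquad\text{and}\qquad O\big(\epsilon^{-7/12}\ln^2\tfrac1\epsilon\big),
$$

*for both deterministic and randomized implementations.*

The upper bound counts oracle calls only, and we have not optimized $C_0$. We do not know whether it holds for all $H\ge2L$, whether its logarithmic factors are necessary, or whether Theorem 3.1 is sharp for $p\ge3$.

## Appendix

**Lemma A.1:** *Let $\nabla^2f$ be Lipschitz continuous with constant $L\le1$, and let $\varphi\ge0$ differ from $f$ by an affine function. For points $y$, $y'$ within distance $10$ of $x$, we have, with absolute constants,*

$$
\varphi(y')\lesssim\varphi(y)+\|y'-y\|_x^2, \tag{A1}
$$

$$
\|y'-y\|_x^2\lesssim\varphi(y)+\varphi(y')+\|y'-y\|^2, \tag{A2}
$$

$$
\|\nabla\varphi(y)\|_{x,*}^2\lesssim\varphi(y)\qquad\text{if }\varphi(y)\le1 . \tag{A3}
$$

**Proof:** For $\|v\|\le20$,

$$
\varphi(y+v)=\varphi(y)+\langle\nabla\varphi(y),v\rangle+\tfrac12\langle\nabla^2f(x)v,v\rangle+O(\|v\|^2).
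$$

Add these expansions for $v=\pm(y'-y)$ and use $\varphi(2y-y')\ge0$. This gives (A1). For (A2), add the two expansions around the midpoint of $y$ and $y'$, and use the nonnegativity of $\varphi$ there.

If $\varphi(y)=0$, then $\nabla\varphi(y)=0$. If $0<\varphi(y)\le1$, choose $v$ with $\|v\|_x^2=\varphi(y)$ and $\langle\nabla\varphi(y),v\rangle=-\|\nabla\varphi(y)\|_{x,*}\|v\|_x$. Then $\varphi(y+v)\ge0$ gives (A3). ■

**Lemma A.2:** *Let $0\preceq Q\preceq MI$, and let $h_*$ be the zero of the map $F(h)=a+Qh+\|h\|h$. Put $\lambda=\max\{\|h_*\|,\frac12\sqrt\eta\}$ and $\kappa=1+M/\lambda$. A vector $h$ with $\|F(h)\|\le\eta$ can be found with*

$$
O\big(\sqrt\kappa\,\ln(8\kappa\lambda^2/\eta)\big)
$$

*products with $Q$. It satisfies $\|h-h_*\|\lesssim\sqrt\eta$.*

**Proof:** After $j$ products, the map $F$ is known on the Krylov subspace $\mathrm{span}\{a,Qa,\dots,Q^{j-1}a\}$. We enlarge this subspace until it contains a suitable $h$. This rule does not require knowing $\lambda$.

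Let $h_\lambda=-(Q+\lambda I)^{-1}a$. Then $\|h_\lambda\|\le\|h_*\|\le\lambda$ and $F(h_\lambda)=(\|h_\lambda\|-\lambda)h_\lambda$. This vector vanishes if $\lambda=\|h_*\|$, and otherwise its norm is at most $\lambda^2=\eta/4$.

By the standard bound for conjugate gradients [12, Section 6.11], the $j$th subspace contains a vector $h$ with

$$
\|h-h_\lambda\|\le2\sqrt\kappa\,e^{-2j/\sqrt\kappa}\lambda .
$$

On the ball of radius $2\lambda$, the map $F$ is Lipschitz continuous with constant $M+4\lambda\le4\kappa\lambda$. This proves the bound on the number of products. Finally, (9) gives $\|h-h_*\|^3\lesssim\langle F(h),h-h_*\rangle\le\eta\|h-h_*\|$. ■
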